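\documentclass[a4paper,12pt,oneside,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\calclayout

\newcommand{\Nodes}{{\mathcal N}}
\newcommand{\blockID}{\mathrm{blockID}}
\newcommand{\nodeID}{\mathrm{nodeID}}
\newcommand{\delay}{\mathrm{delay}}
\newcommand{\Refs}{\mathrm{Ref}}
\newcommand{\pool}{\mathrm{pool}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\Y}{{\mathsf Y}}
\newcommand{\1}{{\mathbf 1}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{ass}[theo]{Assumption}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{defi}[theo]{Definition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{rem}[theo]{Remark}

\title[A first-moment proof of tip pool stability]{A first-moment proof of tip pool stability under Poisson issuance and bounded delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

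\begin{document}

\begin{abstract}
The backlog of a ledger built on a directed acyclic graph (DAG) consists of its tips, the blocks that nobody has referenced yet. M\"uller, Amigo, Reiffers-Masson and Ruano-Rinc\'on proved that this backlog is stable when issuance is Poisson, delays are bounded and i.i.d.\ across blocks, and each block references up to $k\ge2$ tips drawn uniformly without replacement from its issuer's view. Their theorem consists of a Lyapunov drift inequality and of the irreducibility, aperiodicity and positive Harris recurrence of the embedded chain.

We give a simpler, self-contained proof of the whole theorem under the same assumptions. Linearity of expectation bounds the mean number of tips that a block removes, and the drift inequality follows by one cancellation, with explicit constants and no case analysis. Recurrence and the unique stationary law are then read off from one stopping time. The same estimate gives exponential moments, and a bound on the stationary mean number of tips that is linear in the product of the issuance rate and the delay bound.
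\end{abstract}

\maketitle

\section{Introduction}

When servers share a backlog and learn of each other's work only after a delay, part of their effort goes to jobs that are already done. To prove that such a queue is stable, one must show that this loss stays below the spare capacity. The loss is largest just after a burst of activity, and Poisson arrivals produce bursts of every size.

DAG-based distributed ledgers are queues of this kind. The jobs are the unreferenced blocks, called \emph{tips}. A new block is itself a job, and it serves up to $k$ earlier jobs by referencing them. Its issuer chooses these from a local copy of the ledger, which may be out of date.

M\"uller, Amigo, Reiffers-Masson and Ruano-Rinc\'on~\cite{MARR} model this system with Poisson issuance of rate $\lambda$, random heterogeneous delays bounded by $\Delta$, and uniform tip selection with $k\ge2$. Their main result, \cite[Theorem~3.5]{MARR}, gives a negative drift for a linear Lyapunov function and a unique stationary regime. The purpose of this paper is to prove that theorem more simply.

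\subsection{Informal description}

Let $X$ be the true number of tips, and let $L$ be the number of \emph{recent} blocks, those issued less than $\Delta$ ago. As in~\cite{MARR}, the Lyapunov function is $V=X+\alpha L$. The recent blocks affect its drift in two ways.

\textbf{Wasted references.} A recent block may be unknown to the next issuer. It then hides at most one true tip and leaves at most $k$ false tips in that issuer's view. We show that, for $\alpha\le k$, the mean number of references lost in this way is at most $k(k+1)L/V$.

\textbf{Long gaps.} With probability $q=e^{-\lambda\Delta}$, the next block comes more than $\Delta$ later, and all recent blocks cease to be recent. This lowers $V$ by $\alpha qL$ on average.

Both quantities are proportional to $L$. The second therefore pays for the first as soon as $V\ge k(k+1)/(\alpha q)$, whatever the size of the burst.

\subsection{Contributions}

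All results below concern the model of~\cite{MARR}, that is, Assumptions~\ref{ass:sync} and~\ref{ass:poisson} with $k\ge2$.
\begin{enumerate}
\item We derive the drift inequality of \cite[Theorem~3.5]{MARR} from one first-moment estimate, Lemma~\ref{lem:mean}. It holds for every weight $\alpha\in(0,k-1)$, with constants in closed form.
\item We prove the other assertions of that theorem from the strong Markov property at one stopping time. No recurrence theorem for general state spaces is needed. The full statement is Theorem~\ref{theo:main}.
\item In Section~\ref{sec:quant}, which the proof of the theorem does not use, we recover exponential moments. We also show that the stationary mean of $X$ is at most $\frac{2k}{k-1}(1+\lambda\Delta)+\frac{k+1}{4}$.
\end{enumerate}

\subsection{Related work}

\textbf{The original proof.}
To our knowledge, the only earlier proof of the theorem is that of~\cite{MARR}. It bounds from below the number of tips common to all nodes (Lemma~2.5 there) and estimates the probability that two references both hit common tips (Lemma~3.2). This gives a negative drift for $X$ on a region $\{X\ge K_0,\ L\le\beta X\}$ (Lemma~3.3). A second region $\{L\ge\ell_0\}$ is treated separately, and the constants are tuned so that the two regions cover all large values of $V$. Recurrence then follows from a minorization and the general theory in~\cite{MT}.

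The common pool, the two-reference estimate, the two regions with their constants, and the general theory are all absent from our proof. We do keep several ideas of~\cite{MARR}: the function $V$, the drift bound for $L$, the bound $X+kL$ on a local pool, and regeneration by long gaps, including the law $\nu_\ast$ and the time $\tau$ below.

\medskip
\textbf{Counting useful references.}
Popov~\cite{Popov} obtained the heuristic value $2\lambda\Delta$ for the number of tips, for $k=2$ and constant delay $\Delta$, by setting the mean number of tips removed per block equal to one. Penzkofer, Saa and Dziuba{\l}towska~\cite{PSD} base a similar approximation on the probability that one given tip is selected. Lemma~\ref{lem:mean} is a rigorous, one-sided form of these computations. Feng, King and Duffy~\cite{FKD} build a supermartingale from the number of true tips selected, in a discrete-time model where the number of blocks in transit is bounded. Stability in other discrete-time models is studied in~\cite{DG,King,Kumar}; Dey and Gopalan~\cite{DG} also use regeneration of the delay process.

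\medskip
\textbf{Markov chain arguments.}
The general devices we use are classical, and we write each of them out. They are the summation of a drift inequality up to a stopping time \cite[Chapter~11]{MT}, the cycle formula for an invariant measure \cite[Chapter~VII]{Asm}, shift-coupling~\cite{AT}, and Hajek's passage from additive to exponential drift~\cite{Hajek}.

\section{Notations and setting}

This section recalls the model of~\cite{MARR}. Table~\ref{tab:notation} lists the symbols; our $X_n$ is written $X_n^{(o)}$ there.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|}
\hline
Symbol & Meaning\\ \hline\hline
$\lambda$, $\Delta$, $k$ & issuance rate, delay bound, maximal number of references\\
$S_n$, $q=e^{-\lambda\Delta}$ & gap before block $n$, probability that it exceeds $\Delta$\\ \hline
$\pool_n^{(o)}$, $X_n$ & true tips after block $n$, and their number\\
$\pool_n^-(i)$, $\pool_n(i)$ & tips seen by node $i$ just before and just after block $n$\\
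$R_n$, $L_n$ & recent blocks, and their number\\
$D_n$ & number of true tips removed by block $n$\\ \hline
\end{tabular}
\caption{Symbols used in the proofs}
\label{tab:notation}
\end{table}

\subsection{Peer-to-peer network}

The nodes form the set $\Nodes=\{1,\dots,N\}$. At time $t_0=0$ the ledger contains only the genesis block $\star$, which every node knows. Block $n\ge1$ is issued at time $t_n$ by the node $\nodeID_n$. It is \emph{visible} at node $i$ from time $t_n+\delay_n(i)$ on, and its delay to its own issuer is zero.

\begin{ass}[Partial synchrony]\label{ass:sync}
All delays lie in $[0,\Delta]$, for a constant $\Delta\in(0,\infty)$.
\end{ass}

\subsection{Block issuance}

Block $n$ carries an identifier $\blockID_n$, uniform on $[0,1]$, and a list $\Refs_n$ of earlier blocks that it references. Identifiers are almost surely distinct, and sets of blocks are recorded through them. Put
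\[
S_n=t_n-t_{n-1},\qquad \xi_n=(\blockID_n,\nodeID_n,\delay_n),\qquad \kappa_n=(\xi_n,\Refs_n),
\]
and let $\F_n$ be generated by $(t_m,\kappa_m)_{m\le n}$.

\begin{ass}[Poisson issuance and uniform selection]\label{ass:poisson}
Each $S_n$ is exponential with rate $\lambda>0$, the law of $\xi_n$ does not depend on $n$, and $\F_{n-1}$, $S_n$, $\xi_n$ are independent. Given these three, $\Refs_n$ is a uniform sample without replacement of size $\min\{k,|Q|\}$ from the issuer's pool $Q=\pool_n^-(\nodeID_n)$, defined below.
\end{ass}

The delays may depend on both the issuer and the receiver. We call the gap $S_n$ \emph{long} if $S_n>\Delta$, which has probability $q=e^{-\lambda\Delta}$.

\subsection{Tip selection and dynamics}

\begin{defi}[Tip pools]
Consider the blocks $\star,1,\dots,n$. Those referenced by none of them form the \emph{observer pool} $\pool_n^{(o)}$, of size $X_n\ge1$. For $t\ge t_n$, keep only the blocks visible at node $i$ at time $t$; those referenced by none of the kept blocks form $\pool_n(i,t)$. We set
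\[
\pool_n(i)=\pool_n(i,t_n),\qquad \pool_{n+1}^-(i)=\pool_n(i,t_{n+1}).
\]
\end{defi}

Let $R_n=\{1\le m\le n:\ t_m>t_n-\Delta\}$ be the set of recent blocks, and let $L_n=|R_n|$. The embedded state is
\[
\Y_n=\Bigl(\pool_n^{(o)},\ (\pool_n(i))_{i\in\Nodes},\ (t_n-t_m,\kappa_m)_{m\in R_n}\Bigr).
\]

A block that is not recent is visible everywhere at time $t_n$ and references no recent block. So $\pool_{n+1}^-(i)$ is obtained from $\pool_n(i)$ by adding the blocks of $R_n$ visible at $i$ at time $t_{n+1}$, and then deleting everything that these blocks reference. It is thus a function of $(\Y_n,S_{n+1})$, and $\Y_{n+1}$ is a function of $(\Y_n,S_{n+1},\kappa_{n+1})$. By Assumption~\ref{ass:poisson}, $(\Y_n)$ is a time-homogeneous Markov chain with respect to $(\F_n)$. Let $P$ be its kernel.

The states are the configurations that a finite history of the protocol can produce, with the $\sigma$-field inherited from finite tuples. To start from a state $y$, we continue such a history and reset the index and the clock to zero. We write $\P_y$ for the resulting law, and $\P_\nu$ when the initial state has law $\nu$. All arguments below apply to every initial state. We also regard $X$ and $L$ as functions of the state; note that $L\ge1$ except in the genesis state.

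We use the standard terminology of~\cite{MT}. A measurable set is \emph{accessible} if it is reached with positive probability from every state. The chain is \emph{$\nu$-irreducible} if all sets of positive $\nu$-measure are accessible. It is then \emph{aperiodic} if there are no $d\ge2$ disjoint nonempty measurable sets $A_j$, $j\in\mathbb Z/d\mathbb Z$, with $P(\cdot,A_{j+1})=1$ on $A_j$. It is \emph{positive Harris recurrent} if it has an invariant probability measure and, from every state, almost surely visits each accessible set infinitely often.

\section{Stability under Poisson block issuance}\label{sec:stability}

From now on Assumptions~\ref{ass:sync} and~\ref{ass:poisson} are in force and $k\ge2$.

\subsection{Mean number of removed tips}

Let $D_{n+1}$ be the number of elements of $\pool_n^{(o)}$ that block $n+1$ references. The new block is a tip, and after a long gap it is the only recent block. Hence
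\begin{equation}\label{eq:steps}
X_{n+1}-X_n=1-D_{n+1},\qquad
L_{n+1}-L_n\le 1-L_n\1\{S_{n+1}>\Delta\}.
\end{equation}

\begin{lem}[First-moment bound]\label{lem:mean}
On $\{L_n\ge1\}$,
\[
\E[D_{n+1}\mid\F_n]\ \ge\ \frac{k(X_n-L_n)}{X_n+kL_n}\ =\ k-\frac{k(k+1)L_n}{X_n+kL_n}.
\]
\end{lem}

\begin{proof}
Blocks outside $R_n$ are visible everywhere at time $t_n$. So for every node $i$ and every $t\ge t_n$,
\begin{equation}\label{eq:sandwich}
\pool_n^{(o)}\setminus R_n\ \subseteq\ \pool_n(i,t)\ \subseteq\ \pool_n^{(o)}\cup\bigcup_{m\in R_n}\Refs_m .
\end{equation}
Indeed, a block in the left-hand set is visible and unreferenced. A local tip that is not an observer tip is referenced by an invisible block, which must be recent.

Condition on $\F_n$, $S_{n+1}$ and $\xi_{n+1}$, and let $Q$ be the issuer's pool. By \eqref{eq:sandwich}, $Q$ contains at least $X_n-L_n$ observer tips, and $|Q|\le X_n+kL_n$. Also $k\le X_n+kL_n$, since $L_n\ge1$. Each element of $Q$ is therefore selected with probability
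\[
\frac{k}{\max\{k,|Q|\}}\ \ge\ \frac{k}{X_n+kL_n}.
\]
Sum over the observer tips in $Q$.
\end{proof}

\subsection{Long gaps}

Let $\nu_\ast$ be the law of $\Y_2$ for the chain started from genesis and conditioned on $S_1,S_2>\Delta$. For $n\ge2$ put
\[
G_n=\{X_{n-2}=1,\ S_{n-1}>\Delta,\ S_n>\Delta\},\qquad
\mathcal H_n=\sigma(\F_{n-2},S_{n-1},S_n).
\]
The $\sigma$-fields $\mathcal H_n$ increase, and $G_n\in\mathcal H_n\subseteq\F_n$.

\begin{lem}[Regeneration]\label{lem:gaps}\leavevmode
\begin{enumerate}
\item[(a)] For all $n\ge0$ and $m\ge2$, we have $\P(G_{n+m}\mid\F_n)\ge q^m$ on $\{X_n<m\}$.
\item[(b)] On $G_n$, the conditional law of $\Y_n$ given $\mathcal H_n$ is $\nu_\ast$. Under $\nu_\ast$ we have $X=L=1$.
\end{enumerate}
\end{lem}

\begin{proof}
If $S_{j+1}$ is long, then $\pool_{j+1}^-(i)=\pool_j^{(o)}$ for all $i$, and so $X_{j+1}=\max\{X_j-k+1,1\}$. Starting from $X_n\le m-1$, a run of $m-2$ long gaps therefore leaves one tip, and two more produce $G_{n+m}$. This proves~(a).

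On $G_n$, block $n-1$ references the only tip, and block $n$ references exactly block $n-1$. Afterwards block $n$ is the only observer tip and the only recent block. The pool of node $i$ consists of block $n$ if $\delay_n(i)=0$, and of block $n-1$ otherwise. Thus $\Y_n$ is a fixed function of $(\xi_{n-1},\xi_n)$, and this pair is independent of $\mathcal H_n$. The case $n=2$, started from genesis, identifies the resulting law as $\nu_\ast$.
\end{proof}

\subsection{Lyapunov drift and recurrence}

\begin{theo}[Stability; {\cite[Theorem~3.5]{MARR}} with explicit constants]\label{theo:main}
Let Assumptions~\ref{ass:sync} and~\ref{ass:poisson} hold with $k\ge2$. Fix any $\alpha\in(0,k-1)$ and set
\[
V=X+\alpha L,\qquad V_n=V(\Y_n),\qquad \varepsilon=k-1-\alpha,\qquad K=\frac{k(k+1)}{\alpha q}.
\]
Then for all $n\ge0$,
\begin{equation}\label{eq:drift}
\E[V_{n+1}-V_n\mid\F_n]\le-\varepsilon\qquad\text{on }\{V_n\ge K\},
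\end{equation}
and for every state $y$,
\begin{equation}\label{eq:foster}
PV(y)\le V(y)-\varepsilon+k\,\1\{V(y)\le K\}.
\end{equation}
The chain $(\Y_n)$ is $\nu_\ast$-irreducible, aperiodic and positive Harris recurrent, and it has exactly one invariant probability measure $\pi$.
\end{theo}

\begin{proof}
\emph{Step 1: drift.}
Suppose $V_n\ge K$. Since $K>1$, we are not in the genesis state, so $L_n\ge1$. Moreover $X_n+kL_n\ge V_n\ge K$, and Lemma~\ref{lem:mean} gives
\begin{equation}\label{eq:key}
\E[D_{n+1}\mid\F_n]\ge k-\alpha qL_n .
\end{equation}
By \eqref{eq:steps},
\[
\E[V_{n+1}-V_n\mid\F_n]\le(1-k+\alpha qL_n)+\alpha(1-qL_n)=-\varepsilon .
\]
This is \eqref{eq:drift}. In every state $V_{n+1}-V_n\le1+\alpha=k-\varepsilon$, so \eqref{eq:foster} follows.

\smallskip
\emph{Step 2: irreducibility and aperiodicity.}
The two parts of Lemma~\ref{lem:gaps} give
\begin{equation}\label{eq:minor}
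P^m(y,\cdot)\ge q^m\nu_\ast\qquad\text{for all }m>X(y).
\end{equation}
So the chain is $\nu_\ast$-irreducible. If $y$ belonged to one of $d\ge2$ cyclic sets, then $P^m(y,\cdot)$ and $P^{m+1}(y,\cdot)$ would be mutually singular for all $m$, contradicting \eqref{eq:minor}.

\smallskip
\emph{Step 3: the regeneration time has finite mean.}
Let $\tau=\inf\{n\ge2:G_n\text{ occurs}\}$ and $m=\lfloor K\rfloor+1$. Since $X_j\le V_j$, Lemma~\ref{lem:gaps}(a) yields
\[
q^m\sum_{j\ge0}\P_y(\tau>j,\ V_j\le K)\ \le\ \sum_{j\ge0}\P_y(j<\tau\le j+m)\ \le\ m .
\]
Summing \eqref{eq:foster} over the times $j<\tau\wedge n$ now gives
\[
0\le\E_y[V_{\tau\wedge n}]\le V(y)-\varepsilon\,\E_y[\tau\wedge n]+kmq^{-m}.
\]
Hence $\E_y[\tau]\le(V(y)+kmq^{-m})/\varepsilon$ for every $y$. As $V=1+\alpha$ under $\nu_\ast$, also $\E_{\nu_\ast}[\tau]<\infty$.

The event $\{\tau=n\}$ belongs to $\mathcal H_n$ and is contained in $G_n$, so $\Y_\tau$ has law $\nu_\ast$ by Lemma~\ref{lem:gaps}(b). By the strong Markov property,
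\begin{equation}\label{eq:restart}
\text{under every $\P_y$, the process $(\Y_{\tau+j})_{j\ge0}$ has law $\P_{\nu_\ast}$.}
\end{equation}

\smallskip
\emph{Step 4: Harris recurrence.}
Let $A$ be accessible, let $T$ be its hitting time, and put $c=\P_{\nu_\ast}(T=\infty)<1$. By \eqref{eq:restart}, $\P_y(T=\infty)\le c$ for all $y$. The Markov property at time $n$ then gives $\P_y(T=\infty)\le c\,\P_y(T>n)$. Letting $n\to\infty$, we get $\P_y(T=\infty)=0$. As this holds for every $y$, the chain almost surely visits $A$ after every fixed time, hence infinitely often.

\smallskip
\emph{Step 5: the invariant law.}
The measure $\mu(A)=\E_{\nu_\ast}\sum_{j=0}^{\tau-1}\1_A(\Y_j)$ is finite and nonzero. Since $\{\tau>j\}\in\F_j$,
\[
\mu P(A)=\E_{\nu_\ast}\sum_{j=1}^{\tau}\1_A(\Y_j)=\mu(A),
\]
where the last equality holds because $\Y_0$ and $\Y_\tau$ both have law $\nu_\ast$. Thus $\pi=\mu/\E_{\nu_\ast}[\tau]$ is an invariant probability measure.

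For measurable $f$ with values in $[0,1]$, the sums $\sum_{j<n}f(\Y_j)$ and $\sum_{j<n}f(\Y_{\tau+j})$ differ by at most $\tau$. By \eqref{eq:restart}, $\frac1n\sum_{j<n}\bigl(P^jf(y)-\nu_\ast P^jf\bigr)\to0$ for every $y$. Integrating against any invariant probability measure $\pi'$, we obtain by bounded convergence
\begin{equation}\label{eq:cesaro}
\pi'(f)=\lim_{n\to\infty}\frac1n\sum_{j<n}\nu_\ast P^jf .
\end{equation}
The right-hand side does not depend on $\pi'$, so $\pi'=\pi$.
\end{proof}

\begin{rem}
By \eqref{eq:minor}, the set $\{V\le K\}$ is small in the sense of~\cite{MT}. The end of Step~2 is therefore the point at which the proof in~\cite{MARR} concludes by quoting Foster's criterion \cite[Theorem~11.3.4]{MT} and the uniqueness theory for Harris chains. Steps 3--5 only replace those citations.
\end{rem}

\section{Tail bounds and the stationary mean}\label{sec:quant}

We keep the assumptions and the constants of Theorem~\ref{theo:main}. The first corollary recovers the exponential estimates of \cite[Theorem~3.6]{MARR}, by the method of~\cite{Hajek}.

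\begin{cor}[Exponential bounds]\label{cor:exp}
Put $B=k+k/q$, $\eta=\varepsilon/B^2$ and $\rho=e^{-\eta\varepsilon/2}$. For every state $y$ and every $n\ge0$,
\begin{align*}
\E_y[e^{\eta V_n}]&\le\rho^ne^{\eta V(y)}+\frac{1-\rho^n}{1-\rho}\,e^{\eta(K+1+\alpha)},\\
\P_y(V_0,\dots,V_n>K)&\le\rho^ne^{\eta(V(y)-K)}.
\end{align*}
Moreover $\pi(e^{\eta V})<\infty$, and the observer and local pool sizes each have a finite exponential moment under $\pi$.
\end{cor}

\begin{proof}
Let $Z=D_{n+1}+\min\{\alpha L_n,k/q\}\,\1\{S_{n+1}>\Delta\}$. Then $0\le Z\le B$, and $V_{n+1}-V_n\le1+\alpha-Z$ by \eqref{eq:steps}. On $\{V_n\ge K\}$, inequality \eqref{eq:key} gives $\E[Z\mid\F_n]\ge k$. Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$, on that event
\[
\E[e^{\eta(V_{n+1}-V_n)}\mid\F_n]\le e^{\eta(1+\alpha)}\bigl(1-\eta k+\tfrac12\eta^2B^2\bigr)\le e^{-\eta\varepsilon+\eta^2B^2/2}=\rho .
\]
Off that event, $V_{n+1}\le K+1+\alpha$. Iteration gives the first bound. It also gives $\E_y[e^{\eta V_n};\,V_0,\dots,V_n>K]\le\rho^ne^{\eta V(y)}$, which implies the second.

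Apply \eqref{eq:cesaro} to truncations of $e^{\eta V}$ and use the first bound to get $\pi(e^{\eta V})\le e^{\eta(K+1+\alpha)}/(1-\rho)$. Finally, $X_n\le V_n$, and $|\pool_n(i)|\le X_n+kL_n\le(k/\alpha)V_n$ by \eqref{eq:sandwich}.
\end{proof}

The discussion in~\cite{MARR} asks for explicit bounds on the expected tip pool size. Lemma~\ref{lem:mean} provides one, because it is not restricted to large values of $V$.

\begin{cor}[Stationary mean]\label{cor:mean}
Under the assumptions of Theorem~\ref{theo:main},
\[
\pi(X)\le\frac{2k}{k-1}\,(1+\lambda\Delta)+\frac{k+1}{4}.
\]
\end{cor}

\begin{proof}
Work under $\P_\pi$ and write $X=X_0$, $L=L_0$ and $D=D_1$. All moments are finite by Corollary~\ref{cor:exp}, and $L\ge1$ almost surely because $L_1\ge1$. Since $X+1-D$ has the law of $X$, comparing first and second moments gives $\E[D]=1$ and
\[
2\,\E[X(D-1)]=\E[D^2]-1\le k-1 .
\]
Put $U=(k-1)X-2kL$. By Lemma~\ref{lem:mean},
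\[
X\,\E[D-1\mid\Y_0]\ \ge\ \frac{XU}{X+kL}=\frac{2U}{k+1}+\frac{U^2}{(k+1)(X+kL)}\ \ge\ \frac{2U}{k+1}.
\]
Hence $\E[U]\le(k^2-1)/4$, that is, $\pi(X)\le\frac{2k}{k-1}\pi(L)+\frac{k+1}4$.

It remains to bound $\pi(L)$. Reading the exponential gaps backwards from $t_n$, we see that blocks $1,\dots,n$ contribute at most $1+\lambda\Delta$ to $\E[L_n]$. Earlier blocks contribute at most $\E[L_0;\,t_n<\Delta]$, which tends to zero. Since $\E[L_n]=\pi(L)$ for all $n$, we get $\pi(L)\le1+\lambda\Delta$.
\end{proof}

\section{Discussion and extensions}

\textbf{Other issuance processes.}
The proofs of Theorem~\ref{theo:main} and Corollary~\ref{cor:exp} use the exponential law only through $q>0$. They apply unchanged to positive i.i.d.\ gaps with $q=\P(S_1>\Delta)>0$, the other assumptions being kept. They do not cover unbounded delays, for which \eqref{eq:sandwich} fails.

\medskip
\textbf{Quantitative results.}
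The threshold $K$ grows exponentially with $\lambda\Delta$, because \eqref{eq:steps} counts a decrease of $L_n$ only at long gaps. Corollary~\ref{cor:mean} avoids this loss. For $k=2$ its leading term is $4\lambda\Delta$, twice Popov's heuristic value for constant delays, and we do not claim that the constant is optimal. The bound depends on the delays only through $\Delta$, so it does not capture the effect of the delay distribution seen in the simulations of~\cite{MARR}.

\end{document}
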